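# The price of consecutive unstable activations in a frequency-based stability condition for switched nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kundu's frequency-based condition for input/output-to-state stability (IOSS) was designed to allow consecutive activation of unstable subsystems. It requires each stable subsystem $p$ to be activated at least $\lfloor\rho_pN\rfloor$ times among any $N$ consecutive switches. We show how far these two demands are compatible. Consider signals that infinitely often make $k\ge2$ unstable activations in a row. The supremum of the sum of $m$ frequencies $\rho_p$ then lies between $1-2^{-m/(k-1)}$ and $1-\frac e\pi2^{-m/(k-1)}$. It equals $1-2^{-m}$ for $k=2$, and we also find it exactly for $m\le k$. For $m\ge2$, lowering the required counts by an integer $b$ raises the supremum to $1$ if and only if $bm\ge k-1$. These results limit the instability that the condition can certify, for every choice of Lyapunov-like functions.

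**Keywords.** Switched systems, input/output-to-state stability, restricted switching, pinwheel scheduling.

## 1. Introduction

A switched system can be stable although some of its subsystems are not, provided that the stable ones are used often enough. This paper concerns input/output-to-state stability (IOSS), which bounds the state by a decaying transient and by the sizes of the inputs and outputs.

Müller and Liberzon [11] proved IOSS under an average dwell time and a bound on the time spent in unstable subsystems. Kundu considered pre-specified restrictions on switches and dwell times. The stabilizing signals of [10] never activate two unstable subsystems in a row, and [9] replaces this prohibition by frequency conditions. There, a stable subsystem $p$ must be activated at least $\lfloor\rho^S_pN\rfloor$ times among any $N$ consecutive switches, and the stability inequality credits it with the frequency $\rho^S_p$. These frequencies are allowed to sum to $1$.

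We determine how far this approach to consecutive activation can go. Let $D(m,k)$ be the supremum of the total frequency that can be credited to $m$ stable subsystems when $k$ consecutive unstable activations occur infinitely often. Our contributions are as follows.

- For $m\ge2$ we have $D(m,1)=1$. For $k\ge2$, the deficit $1-D(m,k)$ equals $2^{-m/(k-1)}$ up to a factor between $e/\pi$ and $1$. We find $D(m,k)$ exactly for $k=2$ and for $2\le k$, $m\le k$.
- We deduce a bound on the instability that the condition of [9] can certify for such signals. It holds for all switching restrictions and all Lyapunov-like functions.
- For $m\ge2$, we find the least common offset in the lower bounds that removes the deficit. It is $\lceil(k-1)/m\rceil$.

The closest earlier results are in scheduling and number theory. The lower bounds of [9] are the constraints of pinwheel scheduling [6], with the real periods introduced by Kawamura [7]. A total frequency of at most $5/6$ always admits a pinwheel schedule, for integer periods [7] and for real periods [2]. We need the opposite kind of estimate: a total frequency above which no schedule can leave consecutive slots free.

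For tasks performed exactly periodically, a schedule with a free slot has total frequency at most $1-2^{-m}$. This follows from the covering theorem of Crittenden and Vanden Eynden [1]. For general pinwheel schedules with integer periods, the same bound would follow from a conjecture of Gąsieniec, Smith and Wild [3, Conjecture 2.2]. We obtain that bound unconditionally. We know of no earlier proof of it, or of the estimates for $D(m,k)$.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_I$ the essential supremum norm on an interval $I$. For real $a$, we write $\lfloor a\rfloor$ for its integer part, $\{a\}$ for its fractional part, and $\langle a\rangle$ for its distance to the nearest integer. We put $\mathbb N_0=\{0,1,2,\dots\}$.

## 2. Problem statement and preliminaries

We work in the setting of [9]; see [8] for background. Consider the switched system
$$\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)),\qquad x(0)=x_0.\tag{1}$$
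The signal $\sigma$ is piecewise constant and right-continuous. Its values lie in a finite set $\mathcal P=\mathcal P_S\sqcup\mathcal P_U$ of stable (IOSS) and unstable subsystems. Each $f_p$ is locally Lipschitz, each $h_p$ is continuous, and both vanish at the origin.

Let $0=\tau_0<\tau_1<\cdots$ be the switching instants, and put $\sigma_i=\sigma(\tau_i)$. We are given a set $E(\mathcal P)$ of ordered pairs of distinct subsystems, and dwell time bounds $0<\delta_p\le\Delta_p<\infty$. A signal is *admissible* if $(\sigma_i,\sigma_{i+1})\in E(\mathcal P)$ and $\tau_{i+1}-\tau_i\in[\delta_{\sigma_i},\Delta_{\sigma_i}]$ for all $i$.

**Definition 1.** System (1) is *IOSS* under $\sigma$ if there are $\alpha,\chi_1,\chi_2\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that, along every solution,
$$\alpha(\|x(t)\|)\le\beta(\|x_0\|,t)+\chi_1(\|v\|_{[0,t]})+\chi_2(\|y\|_{[0,t]}).$$

**Assumption 1.** There are $\underline\alpha,\overline\alpha,\gamma_1,\gamma_2\in\mathcal K_\infty$, continuously differentiable functions $V_p$, constants $\mu_{pq}>0$, and constants $\lambda_p$, positive on $\mathcal P_S$ and negative on $\mathcal P_U$, such that for all $\xi,\eta$,
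$$\begin{gathered}\underline\alpha(\|\xi\|)\le V_p(\xi)\le\overline\alpha(\|\xi\|),\qquad V_q(\xi)\le\mu_{pq}V_p(\xi)\ \text{ for }(p,q)\in E(\mathcal P),\\ \nabla V_p(\xi)\cdot f_p(\xi,\eta)\le-\lambda_pV_p(\xi)+\gamma_1(\|\eta\|)+\gamma_2(\|h_p(\xi)\|).\end{gathered}\tag{2}$$

Let $E_-$ and $E_+$ be the sets of admissible switches with $\mu_{pq}<1$ and $\mu_{pq}>1$, respectively. On an interval $]s,t]\subseteq[0,\infty[$, let $N$ count all switches, $N_p$ the switches to $p$, and $N_{pq}$ the switches from $p$ to $q$.

Fix scalars $\rho^S_p,\rho^U_p,\rho^\pm_{pq}\in[0,1[$, positive integers $\tilde\rho^U_p,\tilde\rho^+_{pq}$, and an *offset* $b\in\mathbb N_0$. We consider the following conditions, imposed on every interval:
$$N_p\ge\lfloor\rho^S_pN\rfloor-b\qquad(p\in\mathcal P_S),\tag{3}$$
$$N_p\le\tilde\rho^U_p+\lfloor\rho^U_pN\rfloor\qquad(p\in\mathcal P_U),\tag{4}$$
$$N_{pq}\ge\lfloor\rho^-_{pq}N\rfloor\ \text{ on }E_-,\qquad N_{pq}\le\tilde\rho^+_{pq}+\lfloor\rho^+_{pq}N\rfloor\ \text{ on }E_+.\tag{5}$$
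The class of [9] has $b=0$.

**Remark 1.** Definition 3 of [9] lists three more conditions. One is the identity $\sum_pN_p=N$. Another bounds $N$ in terms of $t-s$. It is treated there as a consequence of admissibility, although literally it fails on short intervals containing a switch. The third, read literally, forbids switches with $\mu_{pq}=1$, which the numerical example of [9] uses. We omit all three. This can only enlarge the class, so our upper bounds hold under any reading. Our constructions refer to (3)–(5).

Put
$$A_S=\sum_{p\in\mathcal P_S}\lambda_p\delta_p\rho^S_p,\qquad A_U=\sum_{p\in\mathcal P_U}|\lambda_p|\Delta_p\rho^U_p,\qquad A_\pm=\sum_{(p,q)\in E_\pm}|\ln\mu_{pq}|\rho^\pm_{pq}.$$
The stability inequality of [9] is $(A_U+A_+)/\min_p\delta_p<(A_S+A_-)/\max_p\Delta_p$. It implies
$$A_U+A_+<A_S+A_-.\tag{6}$$

**Definition 2.** Under Assumption 1, an admissible signal is *$b$-certified* if it satisfies (3)–(5) for some choice of scalars obeying (6).

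Every signal covered by [9, Theorem 1] is $0$-certified. Every $b$-certified signal makes (1) IOSS, by the standard argument recalled in Section 6.5. Our limitations therefore persist even if the factor $\max_p\Delta_p/\min_p\delta_p$ is removed from the inequality of [9].

**Definition 3.** A signal has *$k$-bursts* if $\sigma_{i+1},\dots,\sigma_{i+k}\in\mathcal P_U$ for infinitely many $i$. Let $D_b(m,k)$ be the supremum of $\sum_{p\in I}\rho^S_p$ over all families and restrictions, all sets $I\subseteq\mathcal P_S$ of size $m$, and all scalars for which some admissible signal with $k$-bursts satisfies (3). We write $D=D_0$.

Summing (3) over $p$ and letting $N\to\infty$ gives $D_b(m,k)\le1$.

**Problem 1.** Determine $D(m,k)$ and its effect on the signals that can be certified. Find the least $b$ for which $D_b(m,k)=1$.

## 3. Main results

**Theorem 1.** *Let $m\ge1$ and $k\ge2$. Then:*

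*(a)* $\displaystyle\frac e\pi\,2^{-m/(k-1)}\le1-D(m,k)\le2^{-m/(k-1)}$.

*(b)* $D(m,2)=1-2^{-m}$.

*(c)* $\displaystyle D(m,k)\le\frac1k+\frac1{k+2}+\dots+\frac1{k+2m-2}$, *with equality if $m\le k$.*

**Theorem 2.** *Let $m\ge2$, $k\ge1$ and $b\in\mathbb N_0$. Then $D_b(m,k)=1$ if and only if $bm\ge k-1$.*

Isolated unstable activations thus impose no cap below $1$ when $m\ge2$. Two consecutive ones cost $2^{-m}$, however rarely they recur. The upper bounds use only (3), so no choice of the other scalars affects them. The constructions need only $m$ stable and two unstable subsystems, with all switches admissible. The proofs are in Section 6.

**Remark 2.** By (b), the constant $1$ on the right of (a) is optimal. Letting $m=k\to\infty$ in (c) shows that $e/\pi=0.865\ldots$ cannot be replaced by any constant above $2-\ln3=0.901\ldots$.

We now turn to what can be certified.

**Corollary 1.** *Suppose that Assumption 1 holds. Let $w_1\ge\dots\ge w_m$ be the numbers $\lambda_p\delta_p$, $p\in\mathcal P_S$, and put $w_{m+1}=0$. Every $0$-certified signal with $k$-bursts, $k\ge2$, satisfies*
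$$\limsup_{n\to\infty}\frac1n\sum_{\substack{1\le i\le n\\\sigma_i\in\mathcal P_U}}|\lambda_{\sigma_i}|\Delta_{\sigma_i}<\sum_{j=1}^m(w_j-w_{j+1})D(j,k).$$
*The right side equals $\sum_j2^{-j}w_j$ if $k=2$, and $\sum_jw_j/(k+2j-2)$ if $m\le k$.*

To compare this with the true stability threshold, consider the following *uniform data*. There are $m\ge2$ stable subsystems with $\lambda_p=1$ and two unstable ones with $\lambda_p=-R<0$. All switches are admissible, and $\mu_{pq}=\delta_p=\Delta_p=1$. For these data, (6) is exactly the inequality of [9].

Let $\nu(\sigma)$ be the upper limit of the fraction of unstable activations among the first $n$ switches. If $\nu(\sigma)>1/(1+R)$, then $\sigma$ destabilizes the scalar family $\dot x=-\lambda_px/2$, $y=0$, which has these data with $V_p=x^2$. No stability condition based on the data can therefore go beyond $1/(1+R)$. Let $\nu_b$ be the supremum of $\nu(\sigma)$ over the $b$-certified signals with $k$-bursts.

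**Corollary 2.** *For the uniform data and $k\ge2$, the following hold.*

*(a)* $\nu_0\le D(m,k)/R\le m/(kR)$.

*(b) If $1+R<2^{m/(k-1)}$, then $\nu_0=1/(1+R)$. If $1+R>\frac\pi e2^{m/(k-1)}$, or if $k=2$ and $1+R>2^m$, then $\nu_0<1/(1+R)$.*

*(c) We have $\nu_b=1/(1+R)$ for every $R>0$ if and only if $bm\ge k-1$.*

For these data, the condition of [9] reaches the true threshold for bursts of length up to about $1+m/\log_2(1+R)$. As $k\to\infty$, the fraction it certifies tends to zero, while the true threshold does not change.

**Remark 3.** Remark 1 of [9] explains why the upper bounds in (4) and (5) need additive constants, and notes that the same difficulty does not arise for the lower bounds. Theorem 2 shows that the lower bounds benefit from such a constant for a different reason. The offset $b$ plays the role of the chatter bound in average dwell time switching [5].

**Remark 4.** Corollaries 1 and 2 limit what (6) can certify. They do not assert that uncertified signals are destabilizing. They also do not cover conditions that credit a stable subsystem with more than its prescribed frequency $\rho^S_p$.

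Our proof also gives the scheduling bound mentioned in Section 1.

**Corollary 3.** *Let $a_1,\dots,a_m$ be positive integers. Suppose that a schedule performs at most one task per day, performs task $p$ in every $a_p$ consecutive days, and has infinitely many idle days. Then $\sum_p1/a_p\le1-2^{-m}$. The periods $a_p=2^p$ attain this bound.*

## 4. Numerical example

We revisit the example of [9, Section 4]. It has $\mathcal P_S=\{1,2\}$, $\mathcal P_U=\{3,4\}$ and
$$E(\mathcal P)=\{(1,2),(1,4),(2,1),(2,3),(3,4),(4,1)\},$$
with $E_+=\{(4,1)\}$ and $E_-=\emptyset$. The scalars are $\rho^S_1=\rho^S_2=0.45$ and $\rho^U_3=\rho^U_4=\rho^+_{41}=0.1$, and all the integers $\tilde\rho$ equal $1$.

The example lies outside the scope of [10] because subsystem $3$ must be followed by subsystem $4$. However,
$$\rho^S_1+\rho^S_2=0.9>\tfrac34=D(2,2).$$
Hence no signal in the resulting class activates subsystem $3$ infinitely often.

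Theorem 2 suggests the offset $b=1$. Consider the signal that repeats the pair $1,2$ nine times, activates $3$ and $4$, and then starts again. The $j$th next occurrence of either stable subsystem comes after at most
$$2j+2\lceil j/9\rceil\le(j+1)/0.45$$
switches. By the criterion (14) below, (3) holds with $b=1$. Subsystems $3$ and $4$ and the switch $(4,1)$ each occur once in $20$ switches, so (4) and (5) hold too. One unit of offset thus admits recurrent consecutive activation with all the original scalars unchanged.

Longer bursts cost more. For the uniform data with $m=2$, $k=10$ and $R=1$, the true threshold is $1/2$, whereas $\nu_0\le\frac1{10}+\frac1{12}<0.184$.

## 5. Concluding remarks

We have found the total frequency that the lower bounds of [9] can guarantee when $k\ge2$ consecutive unstable activations recur. The answer is exact for $k=2$ and for $m\le k$. For $3\le k<m$, we have determined the deficit $1-D(m,k)$ within the factor $\pi/e$. Finding its exact value throughout that range remains open.

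## 6. Proofs

Write $\kappa=k-1$ and $\rho_p=\rho^S_p$. Condition (3) says that every block of $N$ consecutive terms of $\sigma_1,\sigma_2,\dots$ contains $p$ at least $\lfloor\rho_pN\rfloor-b$ times.

### 6.1. A quadratic inequality

Fix a signal with $k$-bursts that satisfies (3), and a set of $m$ stable subsystems. In Sections 6.1 and 6.3, sums over $p$ run over the members of this set with $\rho_p>0$. Put $\bar\rho=\sum_p\rho_p$.

**Lemma 1.** *For all $n_p\in\mathbb N_0$, with $M=\sum_pn_p$,*
$$\sum_p\frac{n_p(n_p+b)}{\rho_p}\ge M(M+\kappa).\tag{7}$$

*Proof.* By (3), each $p$ occurs infinitely often. Choose a burst $\sigma_{i+1},\dots,\sigma_{i+k}$ that is preceded by at least $n_p$ occurrences of each $p$ at positive indices.

For $1\le j\le n_p$, count outwards from the burst. Let the $j$th occurrence of $p$ on the left have index $i+1-x_{pj}$, and the $j$th on the right have index $i+k+y_{pj}$. The block strictly between them has length $x_{pj}+y_{pj}+k-2$ and contains $p$ exactly $2j-2$ times. Hence (3) gives
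$$x_{pj}+y_{pj}+k-2\le\frac{2j-1+b}{\rho_p}.$$
The $M$ numbers $x_{pj}$ are distinct positive integers, so their sum is at least $M(M+1)/2$. The same holds for the $y_{pj}$. Summing over $p$ and $j$ proves (7). ∎

For $T\ge0$, define
$$F(T)=(1-\bar\rho)T^2+\sum_p\frac{\langle\rho_pT\rangle^2}{\rho_p},\qquad\varphi(T)=\min_{M\in\mathbb N_0}\big((T-M)^2+\kappa M\big).$$
Let $n_p$ be an integer nearest to $\rho_pT$, and let $M=\sum_pn_p$. Expanding the squares gives $F(T)=T^2-2TM+\sum_pn_p^2/\rho_p$. Therefore (7) yields
$$F(T)\ge\varphi(T)-b\sum_p\frac{n_p}{\rho_p}.\tag{8}$$

### 6.2. A weight function

We shall average (8) over $T$ so that each stable subsystem contributes at most $\ln2$, whatever its frequency. The weight $T^{-2}$ has this property. Indeed, $\sum_{n\in\mathbb Z}(u+n)^{-2}=\pi^2/\sin^2\pi u$, and two integrations by parts give
$$\int_0^\infty\frac{\langle u\rangle^2}{u^2}\,du=\int_0^{1/2}\frac{\pi^2u^2}{\sin^2\pi u}\,du=-2\int_0^{1/2}\ln\sin\pi u\,du=\ln2.\tag{9}$$

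For an exact result we need a weight of bounded support that still allows equality. On $]0,1[$, define
$$W(u)=1+(1-u)\pi\cot\pi u,\qquad\omega(u)=-W'(u)=\pi\cot\pi u+\frac{(1-u)\pi^2}{\sin^2\pi u}.$$
The function $uW(u)$ is familiar from Vaaler's work on Beurling–Selberg extremal functions [12]. We prove the properties that we need.

**Lemma 2.** *The function $\omega$ is positive, and the following hold.*

*(i) For every $c>0$, we have $\int_0^1\langle cu\rangle^2\omega(u)\,du\le c\ln2$, with equality if $c$ is an integer.*

*(ii) $\int_0^1u^2\omega(u)\,du=1$.*

*(iii) $W(u)\le1/u$, and $\int_0^1\big(1/u-W(u)\big)\,du=\ln(2\pi)-1$.*

*Proof.* The expansion $1/(4\sinh^2(s/2))=\sum_{j\ge1}je^{-js}$ gives
$$\begin{aligned}\int_0^\infty\frac{s\sinh(s(1-u))}{2\sinh^2(s/2)}\,ds&=\sum_{j\ge1}\left(\frac j{(j-1+u)^2}-\frac j{(j+1-u)^2}\right)\\&=\lim_{J\to\infty}\sum_{|n|\le J}\frac{n+1}{(n+u)^2}=\omega(u).\end{aligned}\tag{10}$$
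For the last step, write $n+1=(n+u)+(1-u)$ and use the partial fraction expansions of $\pi\cot\pi u$ and $\pi^2/\sin^2\pi u$. In particular, $\omega>0$.

(i) Fix $s>0$. Put $g(u)=\langle cu\rangle^2$, $K(u)=e^{-s|u|}$ and $\ell=1/(2c)$. The convolution $H=g*K$ is even, $2\ell$-periodic and twice continuously differentiable. It satisfies $s^2H-H''=2sg$ and $H'(0)=H'(\ell)=0$. Since $g(u)=c^2u^2$ on $[0,\ell]$, solving this equation gives
$$H'(u)=\frac{4c^2}s\left(u-\ell\,\frac{\sinh su}{\sinh s\ell}\right),\qquad0\le u\le\ell.$$
This is nonnegative because $\sinh$ is convex on $[0,\infty[$. Thus $H$ has its global minimum at $0$. In particular, $H(1)\ge H(0)$, with equality if $c$ is an integer.

A direct calculation shows that $2\cosh(s)K(u)-K(u+1)-K(u-1)$ equals $2\sinh(s(1-|u|))$ for $|u|\le1$ and vanishes elsewhere. Integrating against $g$, we obtain
$$\begin{aligned}4\int_0^1g(u)\sinh(s(1-u))\,du&=2\cosh(s)H(0)-2H(1)\\&\le4\sinh^2(s/2)H(0)\\&=8\sinh^2(s/2)\int_0^\infty g(u)e^{-su}\,du.\end{aligned}$$
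Multiply by $s/(8\sinh^2(s/2))$ and integrate over $s>0$. By Tonelli's theorem, (10) and (9),
$$\int_0^1g(u)\omega(u)\,du\le\int_0^\infty\frac{g(u)}{u^2}\,du=c\ln2.$$
For integer $c$, every step is an equality.

(ii) We have $W(u)\sim1/u$ as $u\to0$, and $W(u)\to0$ as $u\to1$. Integration by parts gives
$$\int_0^1u^2\omega(u)\,du=2\int_0^1uW(u)\,du=1+2\int_0^1u(1-u)\pi\cot\pi u\,du.$$
The last integral vanishes, since its integrand changes sign under $u\mapsto1-u$.

(iii) We have
$$\frac1u-W(u)=(1-u)\left(\frac1u-\pi\cot\pi u\right)=(1-u)\frac d{du}\ln\frac{\pi u}{\sin\pi u}\ge0.$$
By parts, its integral is $\int_0^1\ln(\pi u/\sin\pi u)\,du=\ln\pi-1+\ln2$. ∎

### 6.3. Upper bounds

First let $b=0$ and $\kappa\ge1$. For $X>0$, define the positive linear functional
$$\mathcal L_X[G]=\frac1X\int_0^1G(Xu)\,\omega(u)\,du.$$
By Lemma 2, $\mathcal L_X[T^2]=X$. Also $\mathcal L_X[\langle\rho T\rangle^2/\rho]\le\ln2$ for every $\rho>0$, with equality if $\rho X$ is an integer. Applying $\mathcal L_X$ to (8) gives
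$$(1-\bar\rho)X+m\ln2\ge\mathcal L_X[\varphi].\tag{11}$$

*Theorem 1(a).* Minimizing over real $M\ge0$ in the definition of $\varphi$ gives $\varphi(T)\ge\int_0^T\min(2t,\kappa)\,dt$. For $X\ge\kappa/2$, integration by parts and Lemma 2(iii) now give
$$\begin{aligned}\mathcal L_X[\varphi]&\ge\int_0^1\min(2Xu,\kappa)W(u)\,du\\&\ge\int_0^1\frac{\min(2Xu,\kappa)}u\,du-\kappa\big(\ln(2\pi)-1\big)\\&=\kappa\left(2+\ln\frac X{\pi\kappa}\right).\end{aligned}$$
Letting $X\to\infty$ in (11) shows that $\bar\rho<1$. Taking $X=\kappa/(1-\bar\rho)$, we obtain
$$1+\frac m\kappa\ln2\ge2-\ln\big(\pi(1-\bar\rho)\big).$$
This is $1-\bar\rho\ge(e/\pi)2^{-m/\kappa}$.

*Theorem 1(b).* Let $\kappa=1$. Replacing $M$ by $M+1$ changes $(T-M)^2+M$ by $2(M+1-T)$. Hence $\varphi(T)=\lfloor T\rfloor+\{T\}^2$. It follows that
$$\varphi(T)=2\langle T/2\rangle^2+2\varphi(T/2).$$
Indeed, both sides equal $T^2$ on $[0,1]$ and $T^2-2T+2$ on $[1,2]$, and both increase by $2$ when $T$ does. Iterating $m$ times gives
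$$\varphi(T)=2^{-m}T^2+\sum_{j=1}^m2^j\langle T/2^j\rangle^2,\qquad0\le T\le2^m.\tag{12}$$
This is a finite form of an identity in the exercises of [4, Chapter 3].

Take $X=2^m$. Each $X/2^j$ is an integer, so (12) gives $\mathcal L_X[\varphi]=1+m\ln2$. Inequality (11) becomes $(1-\bar\rho)2^m\ge1$.

*Theorem 1(c).* Arrange the numbers $1/\rho_p$ as $a_1\le a_2\le\cdots$, and put $c_j=k+2j-2$. Applying (7) with $n_p\in\{0,1\}$ shows that all partial sums of $a_j-c_j$ are nonnegative. The numbers $1/(a_jc_j)$ are positive and decreasing. Summation by parts therefore gives
$$\sum_j\left(\frac1{c_j}-\frac1{a_j}\right)=\sum_j\frac{a_j-c_j}{a_jc_j}\ge0.$$
There are at most $m$ terms, so $\bar\rho\le\sum_{j=1}^m1/c_j$.

*Necessity in Theorem 2.* Now let $b$ be arbitrary and $\kappa>bm$. In (8) we have $\varphi(T)\ge\kappa T-\kappa^2/4$. Moreover, $n_p=0$ for $T<1/(2\rho_p)$, and $n_p/\rho_p\le T+1/(2\rho_p)$ for all $T$. Hence, for $X>\kappa$,
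$$\int_\kappa^X\frac{n_p}{\rho_p}\frac{dT}{T^2}\le\ln\frac X\kappa+1.$$
Integrating (8) against $T^{-2}$ on $[\kappa,X]$ and using (9), we get
$$(1-\bar\rho)X+m\ln2\ge(\kappa-bm)\ln\frac X\kappa-\frac\kappa4-bm.\tag{13}$$
Choose $X$, depending only on $m$, $k$ and $b$, so that the right side is at least $1+m\ln2$. Then $1-\bar\rho\ge1/X$, and so $D_b(m,k)<1$.

### 6.4. Constructions

Suppose that $p$ occurs in a two-sided sequence at positions $\cdots<t_0<t_1<\cdots$, and that
$$t_{i+j}-t_i<\frac{j+b}{\rho_p}+1\qquad(i\in\mathbb Z,\ j\ge1).\tag{14}$$
Then (3) holds for $p$. Indeed, a block of length $N$ with $n$ occurrences of $p$ lies strictly between some $t_i$ and $t_{i+n+1}$. So $\rho_pN<n+1+b$, which gives $\lfloor\rho_pN\rfloor-b\le n$.

A *pattern* is a periodic two-sided word over the letters $1,\dots,m$ and a blank $\square$, together with numbers $a_p\ge1$, such that:

- every letter occurs, and no letter occurs twice in a row;
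- the word contains $k-1$ consecutive blanks;
- the positions of each letter $p$ satisfy $t_{i+j}-t_i\le(j+b)a_p$ for all $i$ and all $j\ge1$.

Its *value* is $\sum_p1/a_p$. It is *exact* if its value equals the density of its non-blank positions. We obtain the $k$th consecutive blank by spreading the pattern along a Beatty sequence, a standard device for real periods (compare [7]).

**Lemma 3.** *Given a pattern and an irrational $\theta>1$, there is a signal with $k$-bursts, on $m$ stable and two unstable subsystems, that satisfies (3) with $\rho_p=1/(\theta a_p)$. It uses the two unstable subsystems alternately. If the pattern is exact, then $\nu(\sigma)=1-\sum_p\rho_p$.*

*Proof.* Move the symbol at position $i$ to position $\lfloor\theta i\rfloor$, and make all remaining positions blank. Since $\lfloor\theta t'\rfloor-\lfloor\theta t\rfloor<\theta(t'-t)+1$, the new word satisfies (14).

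Suppose that positions $i+1,\dots,i+k-1$ of the pattern are blank. Then all new positions strictly between $\lfloor\theta i\rfloor$ and $\lfloor\theta(i+k)\rfloor$ are blank. There are at least $k$ of them whenever $\{\theta i\}\ge1-(\theta-1)k$. The index $i$ may range over an arithmetic progression, and $\theta$ is irrational, so this happens for infinitely many positive $i$.

Fill the blanks alternately with the two unstable subsystems, and let $\sigma_i$ be the symbol at position $i\ge0$. Adjacent symbols differ, so this defines a switching signal. Stretching divides the density of the letters by $\theta$, which proves the last claim. ∎

Letting $\theta\downarrow1$ shows that $D_b(m,k)$ is at least the value of any pattern. It remains to give three patterns, the first two with $b=0$.

*Theorem 1(a) and (b).* Write $m=q\kappa+r$ with $0\le r<\kappa$. Divide $\mathbb Z$ into consecutive blocks of length $r+\kappa$, indexed by $i\in\mathbb Z$. Begin each block with the letters $1,\dots,r$.

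Split the other letters into $q$ ordered groups of size $\kappa$. The last $\kappa$ positions of block $i$ hold group $j$ if $i\equiv2^{j-1}\pmod{2^j}$, where $1\le j\le q$. They are blank if $2^q$ divides $i$.

Each letter $p$ occupies one arithmetic progression, whose difference we take as $a_p$. Every such difference is at least $2$. We obtain an exact pattern whose blanks have density
$$\frac{2^{-q}}{1+r/\kappa}\le2^{-q-r/\kappa}=2^{-m/\kappa},$$
since $2^t\le1+t$ on $[0,1]$. Its value is therefore at least $1-2^{-m/\kappa}$.

*Theorem 1(c).* For $m=1$, repeat $\square^{k-1}1$ and take $a_1=k$. For $2\le m\le k$, choose orderings $z_1,\dots,z_L$ of the letters $2,\dots,m$, starting with the increasing order and ending with the decreasing order. Let successive orderings differ by one adjacent transposition. Repeat the word
$$\square^{k-1}\ 1\,z_1\ 1\,z_2\ \cdots\ 1\,z_L\ 1.$$
Across the blanks, successive occurrences of $p$ are at distance $k+2p-2$. All other distances between successive occurrences are $m\le k$ for $p=1$, and at most $m+1\le k+1$ for $p\ge2$. So this is a pattern with $a_p=k+2p-2$. This completes the proof of Theorem 1. ∎

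*Sufficiency in Theorem 2.* Let $m\ge2$ and $\kappa\le bm$. Repeat the word $(1\,2\cdots m)^L\,\square^\kappa$, and put $a_p=a=m+\kappa/L$. Then
$$t_{i+j}-t_i\le jm+\kappa\lceil j/L\rceil\le ja+\kappa\le(j+b)a.$$
This is an exact pattern of value $m/a$, which tends to $1$ as $L\to\infty$. This completes the proof of Theorem 2. ∎

### 6.5. Consequences

We first check that $b$-certified signals give IOSS, following the argument of [9, 11]. Put
$$\Theta(s,t)=-\int_s^t\lambda_{\sigma(r)}\,dr+\sum_{\tau_i\in]s,t]}\ln\mu_{\sigma_{i-1}\sigma_i}.$$
On $]s,t]$, a stable subsystem $p$ is active for at least $(N_p-1)\delta_p$ units of time, and an unstable one for at most $(N_p+1)\Delta_p$. By (3)–(6), there are constants $C$ and $\varepsilon>0$ such that $\Theta(s,t)\le C-\varepsilon N$. Also $N\ge(t-s)/\max_p\Delta_p-1$. Thus $e^{\Theta(s,t)}$ decays exponentially in $t-s$, uniformly in $s$. By (2),
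$$V_{\sigma(t)}(x(t))\le e^{\Theta(0,t)}V_{\sigma_0}(x_0)+\big(\gamma_1(\|v\|_{[0,t]})+\gamma_2(\|y\|_{[0,t]})\big)\int_0^te^{\Theta(s,t)}\,ds,$$
and IOSS follows.

*Proof of Corollary 1.* Evaluating the comparisons in (2) at a fixed unit vector and then using (5) gives
$$\ln\frac{\underline\alpha(1)}{\overline\alpha(1)}\le\sum_{i=1}^n\ln\mu_{\sigma_{i-1}\sigma_i}\le(A_+-A_-)n+O(1).$$
Hence $A_+\ge A_-$, and (6) implies $A_U<A_S$. By (4), the upper limit in the corollary is at most $A_U$. Number the stable subsystems so that $w_j=\lambda_j\delta_j$. Then
$$A_S=\sum_{j=1}^m(w_j-w_{j+1})(\rho_1+\dots+\rho_j)\le\sum_{j=1}^m(w_j-w_{j+1})D(j,k).$$
The two closed forms follow from Theorem 1(b) and (c). ∎

*Proof of Corollary 2.* A $b$-certified signal with $k$-bursts satisfies $R\,\nu(\sigma)\le A_U<A_S\le D_b(m,k)$. Together with Theorem 1(c), this proves (a). It also shows that
$$1-D_b(m,k)>\frac1{1+R}\quad\Longrightarrow\quad\nu_b<\frac1{1+R}.$$
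By Theorems 1 and 2, this gives the second assertion of (b) and the necessity in (c).

Conversely, suppose that some exact pattern has value greater than $R/(1+R)$. In Lemma 3, choose $\theta$ so that $\bar\rho=\sum_p\rho_p$ exceeds $R/(1+R)$ by an arbitrarily small amount.

By (3), a block of length $N$ contains at most $(1-\bar\rho)N+m(b+1)$ unstable activations. They alternate between two subsystems, so (4) holds with $\rho^U_p=(1-\bar\rho)/2$ and $\tilde\rho^U_p=m(b+1)+1$. Condition (5) is vacuous, and
$$A_U=R(1-\bar\rho)<\bar\rho=A_S.$$
The signal is therefore $b$-certified. Both $\sum_p\rho^S_p$ and $\sum_p\rho^U_p$ are less than $1$, so the normalizations of [9] hold as well. Finally, $\nu(\sigma)=1-\bar\rho$ is arbitrarily close to $1/(1+R)$.

The two exact patterns of Section 6.4 now give the first assertion of (b) and the sufficiency in (c). ∎

*Proof of Corollary 3.* Repeat the proof of Lemma 1 around a sufficiently late idle day. Let $x_{pj}$ and $y_{pj}$ be the distances from that day to the $j$th earlier and $j$th later performances of task $p$. Then $x_{pj}+y_{pj}\le(2j-1)a_p$, and summation gives
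$$\sum_pa_pn_p^2\ge M(M+1).$$
This is (7) with $\rho_p=1/a_p$, $b=0$ and $\kappa=1$. The upper bound in Theorem 1(b) was derived from that inequality alone. For equality, perform task $p$ on the days congruent to $2^{p-1}$ modulo $2^p$. ∎

## References

[1] R. B. Crittenden and C. L. Vanden Eynden, *Any $n$ arithmetic progressions covering the first $2^n$ integers cover all integers*, Proc. Amer. Math. Soc. 24 (1970), 475–481.

[2] H. Fujiwara, G. Gutowski, K. Ouchi and A. Wolff, *A simple computer-assisted proof of the 5/6-bound for real-period pinwheel scheduling*, arXiv:2611.10624, 2026.

[3] L. Gąsieniec, B. Smith and S. Wild, *Towards the 5/6-density conjecture of pinwheel scheduling*, ALENEX 2022; arXiv:2111.01784.

[4] R. L. Graham, D. E. Knuth and O. Patashnik, *Concrete Mathematics*, 2nd ed., Addison-Wesley, 1994.

[5] J. P. Hespanha and A. S. Morse, *Stability of switched systems with average dwell-time*, Proc. 38th IEEE Conference on Decision and Control, 1999.

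[6] R. Holte, A. Mok, L. Rosier, I. Tulchinsky and D. Varvel, *The pinwheel: a real-time scheduling problem*, Proc. 22nd Hawaii International Conference on System Sciences, 1989.

[7] A. Kawamura, *Proof of the density threshold conjecture for pinwheel scheduling*, STOC 2024; arXiv:2606.27104.

[8] D. Liberzon, *Switching in Systems and Control*, Birkhäuser, 2003.

[9] A. Kundu, *Yet another stability condition for switched nonlinear systems*, arXiv:2207.07764, 2022.

[10] A. Kundu, *On stability and state-norm estimation of switched systems under restricted switching*, arXiv:2306.10564, 2023.

[11] M. A. Müller and D. Liberzon, *Input/output-to-state stability and state-norm estimators for switched nonlinear systems*, Automatica 48 (2012), 2029–2039.

[12] J. D. Vaaler, *Some extremal functions in Fourier analysis*, Bull. Amer. Math. Soc. 12 (1985), 183–216.
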